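# Central placement of a new vertex: the smallest tight constraint suffices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted sum of distances; Median; Forbidden region

**Abstract.** A new vertex is to be added to $n$ points in the plane, at no less than a prescribed Manhattan distance from each, so that its non-negatively weighted sum of Manhattan distances to them is minimum. Damaschke, Ekstedt and Salman solved this problem in $O(n^2)$ time. We give a simpler proof of their theorem. An optimal point is among at most $8n+1$ candidates: the unconstrained median, and weighted medians clamped to line segments. We also give a short proof of their NP-completeness result for many new vertices, using only one placed vertex.

## 1. Introduction

Consider $n$ vertices at fixed points of a plane with the Manhattan metric, and $m$ further vertices whose positions we may choose. Pairs of vertices carry non-negative weights and must keep prescribed safety distances. The goal is to minimize the weighted sum of distances, known as the *spread*. Damaschke, Ekstedt and Salman [4] studied this problem as a model for arranging machines in a factory. Their main result, Theorem 6 in [4], solves the case $m=1$ in $O(n^2)$ time.

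That case is a Fermat-Weber problem with forbidden regions. A classical principle for such problems is that a convex objective attains its optimum at an unconstrained minimum or on the boundary of a forbidden region; see [2,3,7]. Drezner, Drezner and Schöbel [5] treat Euclidean safety distances by branch-and-bound and by a finite candidate set. For Manhattan safety distances the forbidden regions are tilted squares, called *rhombs* in [4]. The difficulty is that they overlap, so the permitted part of a single side can fall into many fragments.

The proof in [4] treats the four quadrants around the median separately, in rotated coordinates. It prepares a structure for evaluating the spread in logarithmic time, and it uses monotonicity to slide an optimal point into one of three types of positions. The algorithm then performs a unimodal search on rhomb sides and scans sorted lists of overlapping intervals for the nearest permitted points.

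The contributions of this note are as follows.

In Section 3 we reprove the NP-completeness of the decision problem for general $m$ (Theorem 1 in [4]). A direct reduction from graph coloring replaces the grid construction. It needs only one placed vertex, although it uses more distinct safety distances than the original reduction.

In Section 4, which is independent of Section 3, we reprove the main result, for arbitrary non-negative weights and safety distances and without any general position assumption. The idea is to look at the *smallest* rhomb whose boundary passes through the optimum. All smaller rhombs are irrelevant near that point, and the others cannot split half a side of this rhomb. Hence fragments never arise, and none of the steps just listed is needed. What we share with [4] is the use of convexity and weighted medians, and a linear amount of work per rhomb.

That a larger square cannot split a side of a smaller parallel square is folklore in the study of unions of geometric objects, an area surveyed in [1]. Lexicographic tie-breaking is also standard. Our contribution is to combine these with the boundary principle, so that every candidate comes from a convex problem.

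## 2. Notation

We follow the terminology of [4]. The distance of $(x,y)$ and $(x',y')$ is always $|x-x'|+|y-y'|$.

**MinSpread**

*Given:* placed vertices $P_1,\dots,P_n$ and unplaced vertices $Q_1,\dots,Q_m$, with a non-negative weight and a non-negative safety distance for every pair that contains an unplaced vertex.

*Find:* positions of $Q_1,\dots,Q_m$ such that each of these pairs is at least its safety distance apart, and the sum of weight times distance over these pairs (the spread) is minimum.

The decision version has rational input and asks whether the spread can be kept within a given limit. In Section 4, every arithmetic operation or comparison of real numbers takes unit time.

## 3. A hardness result

We use that 3-colorability of graphs is NP-complete [6]. So is 4-colorability, as one sees by adding a vertex adjacent to all others. We also use that solvability of rational linear inequalities is decidable in polynomial time [8].

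**Theorem 1.** *The decision version of MinSpread in the Manhattan plane is NP-complete, even if $n=1$, all weights are 0 or 1, and all safety distances are positive integers.*

**Proof.** For membership in NP, guess the order of all vertices in each coordinate. Then all distances are linear expressions, and a system of linear inequalities remains.

Now let $G$ be a graph on $\{1,\dots,m\}$. Put $P_1$ at the origin. The pair $(P_1,Q_j)$ gets weight 1 and safety distance $j$. The pair $(Q_j,Q_k)$ gets weight 0, and its safety distance is $j+k$ if $jk$ is an edge, and 1 otherwise. The limit on the spread is $1+\dots+m$, which forces every $Q_j$ to have distance exactly $j$ from the origin.

Given a 4-coloring of $G$, identify the colors with the four half-axes, and put $Q_j$ on the half-axis of its color, at distance $j$ from the origin. Then $Q_j$ and $Q_k$ have distance $j+k$ if their colors differ, and $|j-k|\ge1$ otherwise. This is a solution within the limit.

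Given a solution within the limit, color the vertices by the four cases $x>0$, $x<0$, $x=0<y$, and $x=0>y$. If $Q_j$ and $Q_k$ get the same color, then they have the same nonzero sign in some coordinate. Hence their distance is less than $j+k$, and $jk$ is not an edge. □

## 4. Placing one vertex under Manhattan safety distances

### 4.1. The problem and its candidate points

Let $m=1$. The placed vertex $P_j=(x_j,y_j)$ has weight $w_j\ge0$ and safety distance $r_j\ge0$ with respect to the new vertex. For $Q=(x,y)$ we write
$$d_j(Q)=|x-x_j|+|y-y_j|,\qquad f(Q)=\sum_{j=1}^n w_j\,d_j(Q).$$
*Constraint $j$* is $d_j(Q)\ge r_j$, and a point is *valid* if it satisfies all constraints. If all weights are zero, then the valid point $(\max_j(x_j+r_j),0)$ is optimal. So assume that some weight is positive. Then $f$ is continuous and convex, and it tends to infinity with $|x|+|y|$.

To break ties, we call a point *better* than another if its *key* $(f(Q),x,y)$ is lexicographically smaller. Every non-empty closed set has a unique *best* point, obtained by minimizing $f$, then $x$, then $y$. We will compute the best valid point.

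For $r_i>0$, the points with $d_i=r_i$ form the boundary of *rhomb $i$*. Each of its four sides has slope $\pm1$ and an $x$-range of length $r_i$. We cut the sides at their midpoints into eight closed *half-sides*. The *piece* of such a half-side consists of those of its points that satisfy all constraints $j$ with $r_j\ge r_i$. Thus a piece ignores all smaller rhombs and may contain invalid points.

Our *candidates* are the best point of the whole plane and the best points of the non-empty pieces. There are at most $8n+1$ of them.

### 4.2. Preparations

First we recall weighted medians. Let numbers $t_k$ have weights $v_k\ge0$ with sum $V>0$. Their *median* $\mu$ is the smallest number with $\sum_{t_k\le\mu}v_k\ge V/2$. If the $t_k$ are sorted, a scan finds it in linear time. The function $\sum_k v_k|x-t_k|$ has the right derivative $2\sum_{t_k\le x}v_k-V$, which is negative exactly for $x<\mu$. Hence its leftmost minimizer on any non-empty closed interval is the point nearest to $\mu$.

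In particular, the best point of the plane consists of the medians of the $x_j$ and of the $y_j$, with weights $w_j$.

**Lemma 2.** *Every piece is a closed segment, possibly empty or a single point. Given the $x_j$ and the $y_j$ in sorted order, we can compute the piece and, if it is non-empty, its best point in $O(n)$ time.*

**Proof.** Write a half-side of rhomb $i$ as $y=\varepsilon x+c$, $a\le x\le b$, where $\varepsilon=\pm1$ and $b-a=r_i/2$. Let $z_j=\varepsilon(y_j-c)$. On this line,
$$d_j=|x-x_j|+|x-z_j|=\max\bigl(|x_j-z_j|,\ |2x-x_j-z_j|\bigr).\tag{1}$$
Consider a constraint $j$ with $r_j\ge r_i$. If $|x_j-z_j|\ge r_j$, it excludes no point of the line. Otherwise it excludes exactly the range $l_j<x<l_j+r_j$, where $l_j=(x_j+z_j-r_j)/2$. Since $r_j>b-a$, on $[a,b]$ this amounts to a single bound:
$$x\ge l_j+r_j\quad\text{if } l_j<a,\qquad\qquad x\le l_j\quad\text{if } l_j\ge a.$$
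So the $x$-range $I$ of the piece extends from the largest lower bound to the smallest upper bound, where $a$ and $b$ count among the bounds.

By (1), on the line we have $f=\sum_j w_j(|x-x_j|+|x-z_j|)$. Hence the best point of the piece is given by the $x\in I$ nearest to the median of the $2n$ numbers $x_j,z_j$, with weights $w_j$. The $z_j$ are ordered like the $y_j$ or in reverse, so one merge sorts these $2n$ numbers in $O(n)$ time. □

**Lemma 3.** *The best valid point is a candidate.*

**Proof.** Let $Q$ be the best valid point, and call constraint $j$ *tight* if $d_j(Q)=r_j>0$. If no constraint is tight, let $C$ be the plane. Otherwise take a tight constraint $i$ with the smallest $r_i$, and let $C$ be the piece of a half-side of rhomb $i$ through $Q$. In both cases $C$ contains $Q$, is convex (for a piece, by Lemma 2), and all its points satisfy all tight constraints.

Suppose that some $R\in C$ is better than $Q$, and let $T=(1-\lambda)Q+\lambda R$ with $0<\lambda\le1$. Since $f$ is convex and the coordinates are linear, we have, lexicographically,
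$$\operatorname{key}(T)\le(1-\lambda)\operatorname{key}(Q)+\lambda\operatorname{key}(R)<\operatorname{key}(Q).$$
As $T\in C$, it satisfies the tight constraints. Every other constraint has $r_j=0$ or $d_j(Q)>r_j$, so it also holds at $T$ when $\lambda$ is small enough. Then $T$ is valid and better than $Q$, a contradiction. Hence $Q$ is the best point of $C$. □

### 4.3. The algorithm

**Theorem 4** (Theorem 6 in [4]). *Given $n$ points in the plane with non-negative weights and safety distances, we can find in $O(n^2)$ time a point that keeps all safety distances in the Manhattan metric and, subject to this, has the smallest weighted sum of Manhattan distances to the given points. That is, MinSpread with $m=1$ can be solved in $O(n^2)$ time.*

**Proof.** Sort the $x_j$ and the $y_j$ once. Compute each of the at most $8n+1$ candidates in $O(n)$ time, using the two medians for the plane and Lemma 2 for the pieces. For each candidate, test validity and evaluate $f$ directly from the definitions, again in $O(n)$ time. Return the best valid candidate, which is optimal by Lemma 3. □

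## 5. Further research

Lemma 3 uses only that $f$ is continuous and convex and tends to infinity. It therefore also applies to the Euclidean spread with Manhattan safety distances, where it leaves one unconstrained Fermat-Weber problem and at most $8n$ convex problems on segments. The opposite combination of metrics, suggested in [4] and studied in [5], is not covered, since circular arcs are not convex sets.

We have simplified the proof of the quadratic bound, but we have not lowered the bound. Our algorithm handles every candidate from scratch. It would be interesting to share work among the candidates and obtain a subquadratic bound by an equally short argument.
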